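\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\bC}{\mathbf C}
\newcommand{\be}{\mathbf e}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cU}{\mathcal U}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{Limits of Dynamic PET under Flow Conditions:\\
Blind Points and Logarithmic Instability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the parameters in the three-component flow model for dynamic
PET of Reips, Burger and Engbers depend H\"older continuously on the total
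activity. We work in dimension $d=2,3$, with the box constraints of that
model and parameters in $W^{1,r}$, $6/5<r<\infty$. A H\"older estimate holds
on a neighbourhood of a given parameter, for some finite set of injections,
if and only if $r>d$ and the parameter has no \emph{blind point}. This is an
explicit pointwise condition. The proof of sufficiency uses idealized
injections into all three compartments.

In all other cases, and for every finite set of injections, stability is at
best logarithmic, although the activity is observed everywhere and at all
times. In particular, in the $H^1$ class used for computations with this
model, no method recovers the perfusion at a better than logarithmic rate
uniformly on any nonempty open set of parameters. For polynomial initial
data the instability is exhibited by an explicit example.
\end{abstract}

\section{Introduction}

Dynamic Positron Emission Tomography (PET) follows a radioactive tracer
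through the body in order to measure physiological quantities such as
perfusion. To resolve these quantities locally, Reips, Burger and Engbers
\cite{RBE} replaced the usual kinetic ODEs by three
transport-reaction-diffusion equations for arteries, tissue and veins. Each
compartment has a diffusivity $D_i(x)$, a velocity $V_i(x)$, and a rate
$k_i(x)$ at which it passes tracer to the next one. The rate $k_1$ from
arteries to tissue describes perfusion. If $p$ collects these coefficients,
the data are Poisson counts with intensity
\begin{equation}
 Ku(t),\qquad u=G(p),
\end{equation}
where $u$ is the sum of the three concentrations and $K$ models the scanner.

It is shown in \cite{RBE} that regularized solutions exist if the penalty
controls the $W^{1,r}$ norm of $p$ for some $r>6/5$. The computations there
use $r=2$. No convergence rates are given, and identifiability is left open.
Since $p$ is stationary and $u$ is seen in the whole interior, it is natural
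to expect a mildly ill-posed problem, with H\"older stability and algebraic
rates.

We determine exactly when H\"older stability is possible in these spaces. Put
$\tau_i=(D_i,V_i)$ and, with indices modulo $3$,
\begin{equation}\label{beta}
 \beta_i=|\tau_{i+1}-\tau_i|+k_{i+1}\,|\tau_{i+2}-\tau_{i+1}| .
\end{equation}
We call a zero of $\beta_i$ a blind point for $k_i$. Our results are the
following.
\begin{itemize}
\item Let $r\le d$, or let $r>d$ and let $p$ have a blind point for $k_i$.
Fix any finite set of injections. For all small $\varepsilon$, a given
$W^{1,r}$ neighbourhood of $p$ contains two parameters whose activities
differ by at most $\varepsilon$, while their rates $k_i$ differ by at least
$c(\log\frac1\varepsilon)^{-\gamma}$ in $L^1$. Here $\gamma=1+1/d$, and
$\gamma=1$ for polynomial initial data (Theorem \ref{lower}).
\item Let $r>d$. On bounded subsets of $W^{1,r}$, a fixed set of $3(d+2)$
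injections controls the differences of all $\tau_i$, and the differences of
all $k_i$ weighted by $\beta_i$, with a H\"older modulus (Theorem
\ref{upper}).
\end{itemize}
The first statement covers the arterial injections of \cite{RBE}. For $r=2$
it applies to the perfusion near \emph{every} parameter. The second
statement uses initial data in each of the three compartments, and it
measures $u$ rather than $Ku$. It shows that the list of unstable cases in
the first statement is complete.

Logarithmic lower bounds are well known for boundary measurements. They go
back to Mandache \cite{Man} and have been extended to many elliptic and
parabolic problems (cf.\ \cite{DR,Ves,KRS}). From this work we take the
principle that analytic smoothing compresses the data into few dimensions,
and the use of a high angular frequency. Two things are different here.
First, there are no unobserved regions. Instead, conservation of mass hides
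a boundary measurement problem inside a problem with full interior data.
Second, the explicit examples in \cite{Man,Isa} use complex potentials,
whereas rates must be nonnegative. We obtain a real example by comparing a
pattern with its own rotation.

Section 2 recalls the model and shows where blind regions can be created.
Section 3 contains the lower bounds and Section 4 the converse estimate.
Section 5 draws consequences for reconstruction methods and for the test
cases of \cite{RBE}. Two auxiliary lemmas are proved in the appendix.

\section{The Flow Model and its Blind Points}

For compartmental ODE models of PET there is a developed identifiability
theory (cf.\ \cite{DGV,HMS}). Distributed tracer models related to that of
\cite{RBE} were proposed by Sourbron \cite{Sou}, and one-dimensional versions
with one or two compartments are studied in \cite{Sha}. Lipschitz stability
for coupled parabolic systems is proved in \cite{BCGY}, from data that
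include each component separately at one time. PET does not provide such
data. For the present model, \cite{RBE} refers to a first discussion of
identifiability in the thesis of Reips, which we have not consulted. We know
of no published stability estimate or lower bound for it.

Let $\Omega\subset(0,\infty)^d$, $d\in\{2,3\}$, be a bounded Lipschitz
domain. Its position only serves to make the coordinate functions positive.
For a set $O$ we write $O_T=O\times(0,T)$. We label arteries, tissue and
veins by $1,2,3$, read these indices modulo $3$, and denote the known decay
rate by $\mu\ge0$. For $\sigma=(E,W)$, with $E$ scalar and $W$ a vector
field, let
\[
 L[\sigma]\varphi=\nabla\cdot(E\nabla\varphi+W\varphi).
\]
The model for $\bC=(C_1,C_2,C_3)$ is
\begin{equation}\label{model}
\begin{aligned}
 \partial_tC_i&=L[\tau_i]C_i-(\mu+k_i)C_i+k_{i-1}C_{i-1}
    &&\text{in }\Omega_T,\\
 (D_i\nabla C_i+V_iC_i)\cdot\mathbf n&=j_i&&\text{on }\Gamma,\\
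 (D_i\nabla C_i+V_iC_i)\cdot\mathbf n&=V_i^{out}C_i
    &&\text{on }\partial\Omega\setminus\Gamma,
\end{aligned}
\end{equation}
with $\bC(0)=\bC^0$. The coefficients $V_i^{out}$ are known and bounded, and
we take them independent of time. Given $0<D_{min}<D_{max}$ and $V_{max}>0$,
the admissible set of \cite{RBE} is
\[
 \cD=\{p=(k_i,D_i,V_i)_{i=1}^3:\ 0\le k_i\in L^2(\Omega),\
 D_{min}\le D_i\le D_{max},\ |V_i|\le V_{max}\}.
\]
Throughout, $6/5<r<\infty$, and $\cD_r=\cD\cap W^{1,r}$ carries the metric
of $W^{1,r}$. It is a complete metric space.

\subsection{Weak Solutions and Protocols}

The bilinear form of \eqref{model} is
\[
\begin{split}
 a_p(\bC,w)=\sum_i\Big(&\int_\Omega (D_i\nabla C_i+V_iC_i)\cdot\nabla w_i
 +\mu C_iw_i+k_iC_i(w_i-w_{i+1})\,dx\\
 &-\int_{\partial\Omega\setminus\Gamma}V_i^{out}C_iw_i\,dS\Big).
\end{split}
\]
It is bounded on $H^1(\Omega)^3$ and satisfies
\begin{equation}\label{garding}
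 a_p(w,w)\ge c\|w\|_{H^1}^2-\lambda_0\|w\|_{L^2}^2,
\end{equation}
uniformly for $p\in\cD$ with rates bounded in $L^2$. Hence \eqref{model} and
its adjoint have unique weak solutions, which obey the usual energy
estimate.

An \emph{experiment} $X$ consists of nonnegative initial data
$\bC^0\in L^2(\Omega)^3$ and nonnegative inflows
$j\in L^2(0,T;H^{-1/2}(\partial\Omega))^3$ supported in $\overline\Gamma$.
The initial data in \cite{RBE} have the form $(C^0,0,0)$. We write
$G_X(p)=C_1+C_2+C_3$. By the energy estimate and dominated convergence,
$G_X:\cD_r\to L^2(\Omega_T)$ is continuous. A \emph{protocol} $\cP$ is a
finite set of experiments, and
\[
 \dist_\cP(p,q)=\max_{X\in\cP}\|G_X(p)-G_X(q)\|_{L^2(\Omega_T)} .
\]

\begin{defi}
A parameter $p\in\cD_r$ is \emph{H\"older stable in $W^{1,r}$} if there are a
protocol $\cP$, a neighbourhood $\cU\subset\cD_r$ of $p$, and $M,\theta>0$
such that
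\[
 \|q-\tilde q\|_{L^1}\le M\dist_\cP(q,\tilde q)^\theta
 \qquad\text{for all }q,\tilde q\in\cU .
\]
\end{defi}

\subsection{Blind Points and Blind Balls}

The equation $\beta_i=0$ holds in two situations. Either all three
compartments have the same transport, or $\tau_i=\tau_{i+1}$ and
$k_{i+1}=0$. If one of these holds on an open set, the compartments with
equal transport can be lumped there (cf.\ \cite{WK}), and $k_i$ drops out of
the equations for the lumped variables. It can still influence $u$ through
the composition of the tracer that leaves the set.

\begin{defi}
For $r>d$, a point $x\in\overline\Omega$ is a \emph{blind point} of
$p\in\cD_r$ for $k_i$ if $\beta_i(x)=0$. A ball $B\Subset\Omega$ is a
\emph{blind ball} of $q\in\cD$ for $k_i$ if $q$ is constant on $B$, with
$\beta_i=0$ and $k_i>0$ there.
\end{defi}

\begin{lemma}\label{dense}
Let $p\in\cD_r$ and $i\in\{1,2,3\}$. Suppose that $r\le d$, or that $r>d$ and
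$p$ has a blind point for $k_i$. Then every neighbourhood of $p$ in $\cD_r$
contains a parameter with a blind ball for $k_i$.
\end{lemma}

\begin{proof}
We take $q_h=p+\psi_h(\bar p-p)$. Here $\bar p$ is an admissible constant
with $\beta_i=0$, and $0\le\psi_h\le1$ equals $1$ near a point $x_0$ and
vanishes outside $B(x_0,h)$. By convexity $q_h\in\cD_r$. To get $q_h\to p$
as $h\to0$, it suffices that $(\bar p-p)\nabla\psi_h\to0$ in $L^r$.

Let $r\le d$. By truncating the rates we may assume that $p$ is bounded.
Choose any $x_0\in\Omega$ and any $\bar p$ with $\tau_1=\tau_2=\tau_3$. Let
$\psi_h=\log(h/|x-x_0|)/\log(1/h)$ for $h^2\le|x-x_0|\le h$. Then
$\|\nabla\psi_h\|_{L^d}^d\lesssim(\log\frac1h)^{1-d}\to0$.

Let $r>d$. Take for $x_0$ the blind point, $\bar p=p(x_0)$, and
$|\nabla\psi_h|\lesssim1/h$. Extend $p$ to $W^{1,r}(\R^d)$. Morrey's
inequality gives
$|p-\bar p|\lesssim h^{1-d/r}\|\nabla p\|_{L^r(B(x_0,2h))}$ on $B(x_0,h)$.
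Therefore
\[
 \|(\bar p-p)\nabla\psi_h\|_{L^r}\lesssim\|\nabla p\|_{L^r(B(x_0,2h))}\to0 .
\]

In both cases $q_h=\bar p$ on some ball $B\Subset\Omega$. Finally we add a
small positive constant to $k_i$, which does not change $\beta_i$.
\end{proof}

\section{Lower Bounds for the Inverse Problem}

We now perturb one rate inside a blind ball. If $q$ has a blind ball $B$ for
$k_i$ and $\kappa$ is supported in $B$, we write $q^\pm$ for $q$ with $k_i$
replaced by $k_i\pm\kappa$. The corresponding solutions and activities are
$\bC^\pm$ and $u^\pm$. The unit vectors of $\R^3$ are denoted by $\be_i$.

We need two facts about systems with constant coefficients,
\begin{equation}\label{const}
 \partial_ty=\cA y\ \text{ in }O_T,\qquad
 (\cA y)_l=a_l\Delta y_l+b_l\cdot\nabla y_l+\sum_mc_{lm}y_m,\quad a_l>0,
\end{equation}
on a bounded open set $O$. Solutions are taken in
$L^2(0,T;H^1(O))\cap C([0,T];L^2(O))$. Both facts follow from classical
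interior estimates, and their proofs are in the appendix.

\begin{lemma}\label{analytic}
Let $S\subset O$ be compact. There are $M>0$ and a complex neighbourhood of
$S$ with the following property. For every solution of \eqref{const} with
$y(0)=0$ and every $t\in[0,T]$, the function $y(t)$ extends holomorphically
to this neighbourhood, with $|y(t)|\le M\|y\|_{L^2(O_T)}$. If $y(0)$ is a
polynomial, the same holds with the bound $M'(1+\|y\|_{L^2(O_T)})$, where
$M'$ also depends on that polynomial.
\end{lemma}

\begin{lemma}\label{approx}
There are a cube $Q\subset O$, a constant $M$, and spaces $Z_N$ of square
integrable functions on $Q_T$ with $\dim Z_N\le MN^{d+1}$, $N\ge1$, such that
every solution of \eqref{const} with $y(0)=0$ satisfies
\[
 \inf_{z\in Z_N}\|y-z\|_{L^2(Q_T)}\le M2^{-N}\|y\|_{L^2(O_T)} .
\]
\end{lemma}

\subsection{An Explicit Example}

In this subsection we put the origin at the centre of the blind ball
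$B=B_{4\rho}$. Let $\vartheta$ be the polar angle in the $(x_1,x_2)$ plane,
and let $R_s$ be the rotation $\vartheta\mapsto\vartheta+s$.

\begin{prop}\label{wheel}
Let $q\in\cD$ have the blind ball $B$ for $k_i$, and fix an experiment whose
initial data are polynomial on $B$. There are $M,c>0$ with the following
property. If $n$ is odd and $\kappa$ is a measurable function vanishing
outside $B_\rho$, with
\[
 |\kappa|\le k_i,\qquad \kappa\circ R_{\pi/n}=-\kappa ,
\]
then $\|u^+-u^-\|_{L^2(\Omega_T)}\le Me^{-cn}$.
\end{prop}

For instance, take $i=1$ and $\kappa=k_1\operatorname{sign}\cos n\vartheta$
on $B_\rho$. Then $q^+$ contains a wheel of $2n$ sectors, which are
alternately perfused and not perfused at all. In $q^-$ the two kinds of
sectors are exchanged.

\begin{proof}
After a cyclic relabelling, $i=1$. We construct from $\bC=\bC^+$ an
approximate solution of the system for $q^-$. All constants are independent
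of $n$ and $\kappa$. In particular, $\bC$ is uniformly bounded in
$L^2(\Omega_T)$.

\emph{Step 1: an operator that reverses the sign of $\kappa$.}
On $B$ let $(D,V)=\tau_1=\tau_2$, $L=L[\tau_1]$ and $\psi=V\cdot x/(2D)$.
Then $e^{\psi}Le^{-\psi}=D\Delta-|V|^2/(4D)$ commutes with rotations. Define
\[
 \Pi_mv(x)=\frac1{2\pi}\int_0^{2\pi}v(R_sx)e^{-\mathrm ims}\,ds,\qquad
 Jv=e^{-\psi}\sum_{m\in\mathbb Z}s_m\Pi_m(e^\psi v),
\]
where $s_m=\operatorname{sign}\cos(\pi m/n)$. Since $n$ is odd,
$s_m=s_{-m}=\pm1$. Thus $J$ is a real operator, bounded on $L^2(B)$ and on
$H^1(B)$, and it commutes with $L$ on distributions in $B$. The angular
frequencies of $\kappa$ are odd multiples of $n$, and $s_{m+n}=-s_m$. Hence
\begin{equation}\label{anti}
 J(\kappa v)=-\kappa Jv .
\end{equation}
The operator $H=J-I$ involves only frequencies $|m|>n/2$. Suppose that $v$ is
holomorphic and bounded on a fixed complex neighbourhood of a compact
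rotation invariant set $S\subset B$. Shifting the contour in the definition
of $\Pi_m$ gives
\begin{equation}\label{high}
 \sup_S|\partial^\alpha Hv|\lesssim e^{-cn}\sup|v|,\qquad|\alpha|\le2 .
\end{equation}

\emph{Step 2: analytic quantities.}
On $B\setminus\overline B_\rho$ the vector $\bC$ solves a system of the form
\eqref{const}. By Lemma \ref{analytic}, estimate \eqref{high} applies to
$\bC(t)$ on the shell $2\rho\le|x|\le3\rho$, uniformly in $t$.

If $\tau_3=\tau_1$ on $B$, then $\partial_tu^+=(L-\mu)u^+$ in all of $B$.
Otherwise $k_2=0$ on $B$, and in all of $B$ we have
\[
 \partial_t(C_1+C_2)=(L-\mu)(C_1+C_2)+k_3C_3,\qquad
 \partial_tC_3=(L[\tau_3]-\mu-k_3)C_3 .
\]
These equations do not contain $\kappa$. So \eqref{high} applies on
$\overline B_{3\rho}$ to $u^+(t)$ in both cases. In the second case it also
applies to $C_3(t)$ and to $L[\tau_3]C_3(t)$.

\emph{Step 3: the approximate solution.}
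Let $\chi\in C_c^\infty(B_{3\rho})$ be radial, with $\chi=1$ on $B_{2\rho}$,
and put $\widehat\bC=\bC+\chi H\bC$. Write the two systems as
$\partial_t\bC^\pm=(\cL\pm\kappa\mathcal N)\bC^\pm$, where $\cL$ belongs to
$q$ and $\mathcal N\bC=C_1(\be_2-\be_1)$. From \eqref{anti} and
$\chi\kappa=\kappa$ we obtain
\begin{align*}
 \partial_t\widehat\bC&=\cL\bC+\chi H\cL\bC-\kappa\mathcal NJ\bC,\\
 (\cL-\kappa\mathcal N)\widehat\bC&=\cL\bC+\cL(\chi H\bC)
   -\kappa\mathcal NJ\bC .
\end{align*}
The residual of $\widehat\bC$ in the system for $q^-$ is therefore
\[
 \chi[H,\cL]\bC-[\cL,\chi]H\bC .
\]
The first term equals $\chi[H,L[\tau_3]]C_3\,\be_3$, and it vanishes if
$\tau_3=\tau_1$. The operator $[\cL,\chi]$ has order one and is supported in
the shell. By Step 2, both terms are $O(e^{-cn})$ in $L^2(\Omega_T)$.

The boundary conditions are unchanged. The initial error $\chi H\bC^0$ is
$O(e^{-cn})$ by \eqref{high}. The energy estimate now gives
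$\|\widehat\bC-\bC^-\|_{L^2(\Omega_T)}\lesssim e^{-cn}$. Finally, the sum of
the components of $\widehat\bC$ is $u^++\chi Hu^+$, and
$\chi Hu^+=O(e^{-cn})$ by Step 2.
\end{proof}

\subsection{Arbitrary Protocols}

Rough initial data in $B$ may resonate with the wheel. For general
experiments we therefore adapt the perturbation to the protocol. We use the
Borsuk--Ulam theorem, which says that every continuous odd map
$\mathbb S^m\to\R^m$ has a zero. We combine it with the parametrization of
sign patterns by a sphere known from the Hobby--Rice theorem \cite{HR}.

\begin{prop}\label{borsuk}
Let $q\in\cD$ have the blind ball $B$ for $k_i$, let $\cP$ be any protocol,
and let $0<\eta\le k_i|_B$. There are $M,c>0$ such that for every $N\ge1$
some $\kappa\in C_c^\infty(B)$ satisfies
\[
 \|\kappa\|_{W^{1,\infty}}\le\eta,\qquad
 \|\kappa\|_{L^1}\ge cN^{-1-1/d},\qquad
 \dist_\cP(q^+,q^-)\le M2^{-N}.
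\]
\end{prop}

\begin{proof}
\emph{Step 1: few moments control the data.}
Fix $X\in\cP$. The difference $\bC^+-\bC^-$ solves the system for $q$, with
zero data and the source
\[
 F_X\,(\be_{i+1}-\be_i),\qquad F_X=\kappa\,(C_i^++C_i^-).
\]
For $|\kappa|\le\eta$, the function $F_X$ is bounded in $L^2(\Omega_T)$. It
depends continuously on $\kappa\in L^\infty$, and it is odd in $\kappa$.

Let $\|g\|_{L^2(\Omega_T)}\le1$. Let $w$ solve the adjoint system for $q$ with
source $(g,g,g)$ and $w(T)=0$, and put $z_l=w_{l+1}-w_l$. Then
$\|w\|_{L^2(\Omega_T)}\lesssim1$ and
\begin{equation}\label{dual}
 \int_{\Omega_T}(u^+-u^-)\,g=\int_{B_T}F_X\,z_i .
\end{equation}
In $B$ the adjoint system reads
\[
 -\partial_tw_l=D_l\Delta w_l-V_l\cdot\nabla w_l-\mu w_l+k_lz_l+g .
\]
Whenever $\tau_l=\tau_{l+1}$, we subtract two consecutive equations. The
source $g$ cancels, and
\[
 -\partial_tz_l=D_l\Delta z_l-V_l\cdot\nabla z_l-(\mu+k_l)z_l
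 +k_{l+1}z_{l+1}.
\]
If $k_{i+1}=0$, this is a closed equation for $z_i$. Otherwise all $\tau_l$
agree, and it is a closed system for $(z_1,z_2,z_3)$. In either case Lemma
\ref{approx} applies after reversing time. It yields a cube $Q\subset B$ and
spaces $Y_N\subset L^2(Q_T)$, independent of $g$ and $\kappa$, with
$\dim Y_N\lesssim N^{d+1}$ and $\dist(z_i,Y_N)\lesssim2^{-N}$. By
\eqref{dual},
\begin{equation}\label{moments}
 \operatorname{supp}\kappa\subset Q\ \text{ and }\ F_X\perp Y_N
 \quad\Longrightarrow\quad\|u^+-u^-\|_{L^2(\Omega_T)}\lesssim2^{-N}.
\end{equation}

\emph{Step 2: annihilating the moments.}
Let $m=\max\{1,|\cP|\dim Y_N\}$, and let $n$ be the least integer with
$n^d\ge2m$. Then $n\lesssim N^{1+1/d}$. Divide $Q$ into $n^d$ equal cubes.
Place in them rescaled copies $\varphi_l$ of a fixed bump function, so that
\[
 \|\varphi_l\|_{W^{1,\infty}}\le1,\qquad
 \|\varphi_l\|_{L^1}\gtrsim n^{-d-1}.
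\]
Given $\xi\in\mathbb S^m$, divide $[0,n^d]$ into consecutive intervals of
lengths $n^d\xi_0^2,\dots,n^d\xi_m^2$. Let $s_\xi$ equal
$\operatorname{sign}\xi_\nu$ on the $\nu$th interval, and set
\[
 a_l(\xi)=\int_{l-1}^ls_\xi(t)\,dt,\qquad
 \kappa_\xi=\eta\sum_{l=1}^{n^d}a_l(\xi)\varphi_l .
\]
The functions $a_l$ are continuous and odd, and $|a_l|\le1$. Since $s_\xi$
has at most $m$ jumps, at least $n^d-m\ge n^d/2$ of the numbers $a_l(\xi)$
equal $\pm1$. Thus $\|\kappa_\xi\|_{W^{1,\infty}}\le\eta$ and
$\|\kappa_\xi\|_{L^1}\gtrsim\eta/n$ for every $\xi$.

The orthogonal projections of the functions $F_X$, $X\in\cP$, onto $Y_N$
define a continuous odd map $\mathbb S^m\to\R^m$. At a zero of this map,
\eqref{moments} applies to every experiment in $\cP$.
\end{proof}

\subsection{Logarithmic Instability}

Together with Lemma \ref{dense}, the two propositions give the main lower
bound.

\begin{thm}\label{lower}
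Let $p\in\cD_r$ and $i\in\{1,2,3\}$. Suppose that $r\le d$, or that $r>d$ and
$p$ has a blind point for $k_i$. Let $\cU$ be a neighbourhood of $p$ in
$\cD_r$, and let $\cP$ be a protocol. Put $\gamma=1$ if all initial data in
$\cP$ are polynomials, possibly zero, and $\gamma=1+1/d$ otherwise.

Then there is $c>0$ such that, for all sufficiently small $\varepsilon>0$,
the set $\cU$ contains parameters $q^\pm$ which differ only in $k_i$ and
satisfy
\[
 \dist_\cP(q^+,q^-)\le\varepsilon,\qquad
 \|k_i^+-k_i^-\|_{L^1}\ge c\Big(\log\frac1\varepsilon\Big)^{-\gamma}.
\]
\end{thm}

\begin{proof}
By Lemma \ref{dense}, some $q$ in the interior of $\cU$ has a blind ball $B$
for $k_i$. Choose $0<\eta\le k_i|_B$ so small that $q^\pm\in\cU$ for all
$\kappa\in C_c^\infty(B)$ with $\|\kappa\|_{W^{1,\infty}}\le\eta$. In general
we apply Proposition \ref{borsuk} with the least $N$ such that
$M2^{-N}\le\varepsilon$.

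For polynomial initial data we use Proposition \ref{wheel}. Fix a rotation
invariant $0\ne\varphi\in C_c^\infty(B_\rho)$ that vanishes near
$\{x_1=x_2=0\}$, and take
\[
 \kappa=n^{-1}\varphi\cos n\vartheta .
\]
If $\varphi$ is small enough, then $\|\kappa\|_{W^{1,\infty}}\le\eta$ for all
$n$. Moreover $\|\kappa\|_{L^1}=\frac2{\pi n}\|\varphi\|_{L^1}$. It remains to
choose the least odd $n$ with $Me^{-cn}\le\varepsilon$ for every experiment
in $\cP$.
\end{proof}

Since $q^+$ and $q^-$ differ in one rate only, exact knowledge of all
velocities, all diffusivities and the other two rates would not remove the
instability.

\section{H\"older Stability outside the Blind Set}

We now show that Theorem \ref{lower} covers every case in which H\"older
stability fails. In this section $r>d$, so that
$W^{1,r}\subset H^1\cap C^{0,\alpha}(\overline\Omega)$ with $\alpha=1-d/r$.
Let
\[
 \mathcal F=\{1,x_1,\dots,x_d,x_1^2\}.
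\]
The protocol $\cP_0$ consists of the $3(d+2)$ experiments with $j=0$ and
$\bC^0=f\be_i$, where $f\in\mathcal F$ and $i\in\{1,2,3\}$. Reading off an
operator from its action on a few such functions is a familiar device for
interior data (cf.\ \cite{BU}). Here the three compartments have to be
separated first. We do this through the order in which the tracer reaches
them.

\subsection{Expansion of the Resolvent}

For the experiment $\bC^0=f\be_i$, continue the solution to all $t>0$ and put
\[
 U=\lambda\int_0^\infty e^{-\lambda t}\bC(t)\,dt ,\qquad\lambda>\lambda_0 .
\]
Then $\lambda(U,w)+a_q(U,w)=\lambda(f\be_i,w)$ for all $w\in H^1(\Omega)^3$.
The exchange terms cancel when the three equations are added. Hence, in the
sense of distributions in $\Omega$,
\begin{equation}\label{sum}
 \sum_lL[\tau_l]U_l=(\lambda+\mu)\sum_lU_l-\lambda f .
\end{equation}

\begin{lemma}\label{resolvent}
For large $\lambda$, and uniformly for $q$ in bounded subsets of $\cD_r$, we
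have $\|U\|_{H^1}\lesssim1$ and
\[
 \|U_i-f\|_{L^2}+\|\lambda U_{i+1}-k_if\|_{L^2}
 +\|\lambda^2U_{i+2}-k_ik_{i+1}f\|_{L^2}\lesssim\lambda^{-1/2}.
\]
\end{lemma}

\begin{proof}
The function $v=U-f\be_i$ satisfies
$\lambda\|v\|_{L^2}^2+a_q(v,v)=-a_q(f\be_i,v)$. By \eqref{garding},
$\lambda\|v\|_{L^2}^2+\|v\|_{H^1}^2\lesssim1$. Let
$\mathcal R_l=(\lambda+\mu+k_l-L[\tau_l])^{-1}$, with the homogeneous boundary
conditions of \eqref{model}. The same argument gives
\[
 \|\lambda\mathcal R_l\varphi\|_{L^2}\lesssim\|\varphi\|_{L^2},\qquad
 \|\lambda\mathcal R_l\varphi-\varphi\|_{L^2}
 \lesssim\lambda^{-1/2}\|\varphi\|_{H^1}.
\]
Apply these bounds first to $U_{i+1}=\mathcal R_{i+1}(k_iU_i)$ and then to
$U_{i+2}=\mathcal R_{i+2}(k_{i+1}U_{i+1})$. The claim follows because $k_if$
and $k_ik_{i+1}f$ are bounded in $H^1$.
\end{proof}

\subsection{From Weak to Pointwise Bounds}

For a distribution $\Phi$ and an open set $O\subset\Omega$, let
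\[
 |\Phi|_O=\sup\{|\langle\Phi,g\rangle|:\ g\in C_c^\infty(O),\
 \|g\|_{C^2}\le1\}.
\]
For $\varphi\in H^1(\Omega)$, integration by parts gives
\begin{equation}\label{weak}
 |L[\sigma]\varphi|_\Omega\lesssim\|\sigma\|_{W^{1,r}}\|\varphi\|_{L^2},
 \qquad
 |L[\sigma]\varphi|_O\lesssim\|\sigma\|_{L^\infty(O)}\|\varphi\|_{H^1}.
\end{equation}
To avoid tracking exponents, fix a positive sequence $h=h_n\to0$. Call a
sequence \emph{negligible} if it is $O(h^N)$ for every $N$. Call a sequence of
balls $B_n=B(x_n,\rho_n)\subset\Omega$ \emph{moderate} if $\rho_n\ge h^{N_0}$
for some $N_0$ and all large $n$. We mostly suppress the index $n$.

Since $\Omega$ is Lipschitz, the set $\Omega\cap B(y,t)$ contains a ball of
radius $ct$ for all $y\in\overline\Omega$ and $0<t\le1$. In particular, for
any points $y_n\in\overline\Omega$, the sets $\Omega\cap B(y_n,h^N)$ contain
moderate balls.

\begin{lemma}\label{point}
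Let $\sigma=(E,W)$ and the scalar functions $\kappa$ be bounded sequences in
$W^{1,r}$.
\begin{itemize}
\item[(a)] If $B_n$ is moderate and $|L[\sigma](\kappa f)|_{B_n}$ is
negligible for all $f\in\mathcal F$, then $(\kappa\sigma)(x_n)$ is
negligible.
\item[(b)] If $|L[\sigma](\kappa f)|_\Omega$ is negligible for all
$f\in\mathcal F$, then $\|\kappa\sigma\|_{L^\infty}$ is negligible.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $a=E\kappa$, $b=E\nabla\kappa+W\kappa$ and
\[
 I(f,g)=\int(a\nabla f+bf)\cdot\nabla g\,dx
 =-\langle L[\sigma](\kappa f),g\rangle .
\]
The product rule gives
\begin{align}
 I(x_1^2,g)-2I(x_1,x_1g)+I(1,x_1^2g)&=-2\int ag\,dx,\label{ida}\\
 I(x_l,g)-I(1,x_lg)&=\int(a\,\partial_lg-b_lg)\,dx.\label{idb}
\end{align}
Let $g$ be a standard mollifier of radius $h^N$, $N>N_0$, centred at a point
$y\in B(x_n,\rho_n/2)$. For fixed $N$ the left-hand sides are negligible,
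uniformly in $y$. By \eqref{ida} and H\"older continuity,
$|a(y)|=O(h^{\alpha N})$. As $N$ is arbitrary, $a$ is uniformly negligible on
$B(x_n,\rho_n/2)$. Then \eqref{idb} shows that $\int bg$ is negligible for
each such mollifier centred at $x_n$.

Suppose that $|W\kappa|(x_n)\ge h^{N_1}$ along a subsequence, for some $N_1$.
Choose $N>N_0$ with $\alpha N>N_1$. For large $n$ we then have
$|\int W\kappa g|\ge h^{N_1}/2$, and $|\kappa|\gtrsim h^{N_1}$ on the support
of $g$. Hence $E=a/\kappa$ is uniformly negligible on that support, and so
$\int E\nabla\kappa\,g$ is negligible. This contradicts the negligibility of
$\int bg$.

(b) Let $|\kappa\sigma|$ attain its maximum at $y_n\in\overline\Omega$. Apply
(a) to moderate balls in $\Omega\cap B(y_n,h^N)$. H\"older continuity gives
$|\kappa\sigma|(y_n)=O(h^{\alpha N})$, and $N$ is arbitrary.
\end{proof}

\subsection{The Weighted Estimate}

For two parameters $q,\tilde q$ we write $\delta$ for the difference of
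corresponding quantities, so that $\delta k_i=k_i-\tilde k_i$. The weights
$\beta_i$ are those of $q$.

\begin{thm}\label{upper}
Let $r>d$ and $M_0>0$. There are $M,\theta>0$ such that
\[
 \max_i\ \max\big\{\|\delta\tau_i\|_{L^\infty},\
 \|\beta_i\,\delta k_i\|_{L^\infty}\big\}
 \le M\dist_{\cP_0}(q,\tilde q)^\theta
\]
for all $q,\tilde q\in\cD_r$ with $W^{1,r}$ norm at most $M_0$.
\end{thm}

\begin{proof}
Suppose not. Then for each $n$ some pair $q_n,\tilde q_n$ violates the
estimate with $M=n$ and $\theta=1/n$. Write the left-hand side for this pair
as $nh_n$. It is positive and bounded, so $h=h_n\to0$. Moreover
$\dist_{\cP_0}(q_n,\tilde q_n)\le h^n$ is negligible.

Consider the experiment $f\be_i$, and let $\lambda=h^{-N}$ with $N$ fixed but
arbitrary. Splitting the Laplace integral at $T$, we find that
$s=\sum_l\delta U_l$ satisfies
\[
 \|s\|_{L^2}\lesssim\lambda^{1/2}h^n+e^{-\lambda T/2},
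\]
which is negligible. By \eqref{sum},
\begin{equation}\label{one}
 \Big|\sum_l\delta\big(L[\tau_l]U_l\big)\Big|_\Omega
 \quad\text{is negligible.}
\end{equation}
Multiplication by a fixed power of $\lambda$ preserves negligibility. We use
this to extract three successive orders from \eqref{one}.

\emph{Step 1: the transport.}
By Lemma \ref{resolvent}, $U=f\be_i+O(\lambda^{-1/2})$ in $L^2$ for both
parameters. With \eqref{weak} and \eqref{one} this gives
$|L[\delta\tau_i]f|_\Omega=O(h^{N/2})$. The left-hand side does not depend on
$N$, so it is negligible. Lemma \ref{point}(b) with $\kappa=1$ shows that
$\|\delta\tau_i\|_{L^\infty}$ is negligible for every $i$.

\emph{Step 2: one exchange.}
We have
$\delta(L[\tau_l]U_l)=L[\tau_l]\delta U_l+L[\delta\tau_l]\tilde U_l$. The
last term is negligible in $|\cdot|_\Omega$ by Step 1 and \eqref{weak}. So is
$L[\tau_i]s$. Subtracting these terms in \eqref{one}, we see that
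\begin{equation}\label{two}
 \big|L[\tau_{i+1}-\tau_i]\,\delta U_{i+1}
 +L[\tau_{i+2}-\tau_i]\,\delta U_{i+2}\big|_\Omega
 \quad\text{is negligible.}
\end{equation}
Multiply by $\lambda$ and use Lemma \ref{resolvent}. This gives
$|L[\tau_{i+1}-\tau_i](f\,\delta k_i)|_\Omega=O(h^{N/2})$ for every $N$. By
Lemma \ref{point}(b),
\begin{equation}\label{three}
 \|(\tau_{i+1}-\tau_i)\,\delta k_i\|_{L^\infty}
 \quad\text{is negligible for every }i.
\end{equation}

\emph{Step 3: two exchanges.}
Recall that the left-hand side of the asserted estimate equals $nh$. By
Steps 1 and 2, there are a subsequence and an index $i$ for which
\[
 \omega=k_{i+1}(\tau_{i+2}-\tau_{i+1})\,\delta k_i
\]
satisfies $\|\omega\|_{L^\infty}\ge2h$. Since $\omega$ is bounded in
$C^{0,\alpha}$, there are moderate balls $B_n=B(x_n,\rho_n)$ on which
$|\omega|\ge h$. On these balls $|\delta k_i|\gtrsim h$. Hence
$\|\tau_{i+1}-\tau_i\|_{L^\infty(B_n)}$ is negligible by \eqref{three}.

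By \eqref{weak}, the first term in \eqref{two} is therefore negligible in
$|\cdot|_{B_n}$, and then so is the second. Multiply it by $\lambda^2$ and use
Lemma \ref{resolvent}. We obtain
\[
 \big|L[\tau_{i+2}-\tau_i]\big(f\,\delta(k_ik_{i+1})\big)\big|_{B_n}
 =O(h^{N/2})\qquad\text{for every }N .
\]
By Lemma \ref{point}(a), $(\tau_{i+2}-\tau_i)\,\delta(k_ik_{i+1})$ is
negligible at $x_n$. At this point we may replace $\tau_i$ by $\tau_{i+1}$,
with a negligible error. Now
\[
 (\tau_{i+2}-\tau_{i+1})\,\delta(k_ik_{i+1})
 =\omega+\tilde k_i\,(\tau_{i+2}-\tau_{i+1})\,\delta k_{i+1},
\]
and the last term is negligible by \eqref{three} for the index $i+1$. Thus
$\omega(x_n)$ is negligible. This contradicts $|\omega(x_n)|\ge h$.
\end{proof}

Combining the two theorems gives the criterion announced in the introduction.

\begin{thm}\label{criterion}
Let $d\in\{2,3\}$ and $6/5<r<\infty$. A parameter $p\in\cD_r$ is H\"older
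stable in $W^{1,r}$ if and only if $r>d$ and $\beta_1,\beta_2,\beta_3$ have no
zero in $\overline\Omega$. In that case the protocol $\cP_0$ suffices. The set
of H\"older stable parameters is empty for $r\le d$, and it is open and dense
in $\cD_r$ for $r>d$.
\end{thm}

\begin{proof}
Necessity follows from Theorem \ref{lower}. If $r>d$ and the $\beta_i$ have no
zero, then they are bounded below uniformly on a neighbourhood of $p$.
Theorem \ref{upper} then gives sufficiency and openness.

For density, move $p$ slightly towards a constant in the interior of the
constraints. Then approximate it in $W^{1,r}$, and hence uniformly, by a
smooth parameter. The image of $\overline\Omega$ under the smooth map
$\tau_{i+1}-\tau_i$ is a null set in $\R^{d+1}$. Adding suitable small
constants to the $\tau_i$ therefore removes all zeros of these differences.
\end{proof}

\section{Results for Reconstruction Methods}

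We apply the lower bounds first to convergence rates, and then to the test
cases of \cite{RBE}.

\subsection{Convergence Rates}

Let $\Sigma$ be a detector domain of finite measure, and let
$K:L^2(\Omega)\to L^2(\Sigma)$ be bounded and preserve positivity. At dose
$\Lambda$ one observes, independently for each $X\in\cP$, a Poisson process
on $\Sigma\times(0,T)$ with intensity $\Lambda KG_X(q)$.

We also consider deterministic noise on the activity itself. For any family
of reconstruction maps $\mathcal S_\varepsilon:L^2(\Omega_T)^\cP\to
L^1(\Omega)$, the worst error in the perfusion at the parameter $q$ is
\[
 \operatorname{err}(q,\varepsilon)=\sup\Big\{
 \|\mathcal S_\varepsilon(v)-k_1\|_{L^1}:\
 \max_{X\in\cP}\|v_X-G_X(q)\|_{L^2(\Omega_T)}<\varepsilon\Big\}.
\]

\begin{cor}\label{rates}
Let $r\le d$, let $\cP$ be a protocol, and let $\gamma$ be as in Theorem
\ref{lower}.
\begin{itemize}
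\item[(a)] For every nonempty open set $\cU\subset\cD_r$ there is $c>0$ such
that, for large $\Lambda$, every estimator $\hat k$ satisfies
\[
 \sup_{q\in\cU}\ \mathbb E_q\|\hat k-k_1\|_{L^1}\ge c(\log\Lambda)^{-\gamma}.
\]
\item[(b)] For every family $\mathcal S_\varepsilon$ there is a residual set
of $q\in\cD_r$ on which
\[
 \limsup_{\varepsilon\to0}\ \Big(\log\frac1\varepsilon\Big)^{\gamma'}
 \operatorname{err}(q,\varepsilon)=\infty\qquad\text{for all }\gamma'>\gamma .
\]
\end{itemize}
\end{cor}

\begin{proof}
(a) Take $q^\pm$ from Theorem \ref{lower} with $i=1$ and
$\varepsilon=\Lambda^{-2}$. Two Poisson processes can be coupled so that they
differ with probability at most the $L^1$ distance of their intensities. Here
this distance is $O(\Lambda^{-1})$. When the observations agree, the two
estimation errors add up to at least $\|k_1^+-k_1^-\|_{L^1}$.

(b) For integers $m\ge2$, let $\mathcal E_m$ be the set of $q$ with
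\[
 \operatorname{err}(q,\varepsilon)\le m\Big(\log\frac1\varepsilon\Big)^{-\gamma-1/m}
 \qquad\text{for all }\varepsilon<1/m .
\]
It is closed, because the maps $G_X$ are continuous and the noise condition
is a strict inequality. Suppose that it has an interior point. Theorem
\ref{lower}, applied with $\varepsilon/2$, gives $q^\pm\in\mathcal E_m$ for
which $v=(G_X(q^+))_X$ satisfies both noise conditions. Then
\[
 c\Big(\log\frac2\varepsilon\Big)^{-\gamma}\le\|k_1^+-k_1^-\|_{L^1}
 \le2m\Big(\log\frac1\varepsilon\Big)^{-\gamma-1/m},
\]
which fails for small $\varepsilon$. So $\bigcup_m\mathcal E_m$ is meagre,
and the claim holds on its complement.
\end{proof}

The quadratic penalty used in \cite{RBE} is continuous on $H^1$. Its strict
sublevel sets are thus open in $\cD_2$. Corollary \ref{rates}(a) applies to
each nonempty one, in two and in three dimensions, whatever regularization
parameter or algorithm is chosen.

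\subsection{Example: A Dead Region}

In the test data of \cite[Table 2]{RBE}, arteries and veins have the same
constant transport,
\[
 D_1=D_3=3\cdot10^{-7},\qquad V_1=V_3=(10^{-4},700),
\]
and $k_3=0.9$. Defects are modelled by setting $k_1=k_2=0$ in a subregion.
Hence $\beta_3=0$ there, and every ball compactly contained in a defect is
already a blind ball for $k_3$. The initial value used in \cite{RBE} is a
polynomial.

For any integer $s\ge1$ we may therefore apply Proposition \ref{wheel} with
$\kappa=n^{-s}\varphi\cos n\vartheta$, where $\varphi$ is as in the proof of
Theorem \ref{lower}. We obtain two smooth rates $k_3^\pm$ in any prescribed
$C^s$ neighbourhood of the constant $0.9$. Their activities differ by at most
$\varepsilon$, while
\[
 \|k_3^+-k_3^-\|_{L^1}\gtrsim\Big(\log\frac1\varepsilon\Big)^{-s}.
\]
In these test cases, no bound on finitely many derivatives of $k_3$ restores
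H\"older stability, even if all other parameters are known.

\section{Conclusion}

The existence theory of \cite{RBE} works for all $r>6/5$. It cannot be
supplemented by a local H\"older estimate unless $r>d$. For $r>d$, and with
injections allowed in all compartments, the zeros of the three functions
\eqref{beta} are the only obstruction. Wherever H\"older stability fails, the
modulus of continuity is already no better than a negative power of the
logarithm.

The lower bounds concern estimates on neighbourhoods and rates at generic
parameters. They do not exclude faster convergence at a particular smooth
parameter, or under further constraints that keep the transport coefficients
apart. We have not shown that the logarithmic exponents are optimal. We have
also not determined whether the absence of blind points suffices when only
arterial injections are allowed.

\section*{Appendix}
\noindent\textbf{Interior Estimates for Constant Coefficients}

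\begin{proof}[Proof of Lemma \ref{analytic}]
Let $y(0)=0$. Let $O'\subset O''\subset O$ be open, with
$\dist(O',\partial O'')\ge h$ and $h\le1$. Test \eqref{const} with $\chi^2y$,
where $\chi$ is a spatial cutoff between $O'$ and $O''$. This gives the
Caccioppoli inequality
\[
 \sup_{0\le t\le T}\|y(t)\|_{L^2(O')}+\|\nabla y\|_{L^2(O'_T)}
 \le A_0h^{-1}\|y\|_{L^2(O''_T)},
\]
with $A_0$ depending only on $\cA$. By the method of difference quotients,
all spatial derivatives of $y$ solve the same system locally, with zero
initial data.

Fix a neighbourhood $O'\Subset O$ of $S$. For a multi-index $\nu$ of length
$m$, apply the inequality $m+1$ times on nested sets, with $h$ proportional
to $1/(m+1)$. We get
\[
 \sup_{0\le t\le T}\|\partial^\nu y(t)\|_{L^2(O')}
 \le\big(A_1(m+1)\big)^{m+1}\|y\|_{L^2(O_T)} .
\]
Sobolev embedding and $m^m\le e^mm!$ yield
$|\partial^\nu y|\le A_2^{m+1}m!\,\|y\|_{L^2(O_T)}$ on a smaller
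neighbourhood of $S$, for all $t$. The spatial Taylor series therefore
converge on polydiscs of a fixed radius, and they give the extension.

If $y(0)$ is a polynomial, we first subtract $e^{t\cA}y(0)$. This is a
polynomial in $x$, because $\cA$ preserves the finite-dimensional space of
polynomials of at most a given degree.
\end{proof}

\begin{proof}[Proof of Lemma \ref{approx}]
Normalize $\|y\|_{L^2(O_T)}=1$ and fix $x_0\in O$. By Lemma \ref{analytic},
the functions $y(t)$ are holomorphic and uniformly bounded on a polydisc
$P_{2\rho}$ of radius $2\rho$ about $x_0$. Let $Q$ be the real cube of side
$\rho$ centred at $x_0$. By Cauchy's estimates there is $A$ such that
\[
 \sup_Q|\cA^lv|\le A^l(2l)!\,\sup_{P_\rho}|v|
\]
for all holomorphic $v$ and all $l\ge0$. Since $(2l)!/l!\le(2l)^l$, it
follows that
\[
 \sup_Q\Big|\frac{s^l}{l!}\cA^lv\Big|\le4^{-l}\sup_{P_\rho}|v|
 \qquad\text{for }l\le N,\quad0\le s\le\frac1{8AN}. \tag{$*$}
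\]
Divide $[0,T]$ into $O(N)$ intervals of length at most $1/(8AN)$, and let
$t_0$ be the left endpoint of one of them. We have $\partial_t^ly=\cA^ly$ on
$Q$. On this interval, Taylor's formula in time and $(*)$ give
\[
 y(t_0+s)=\sum_{l<N}\frac{s^l}{l!}\cA^ly(t_0)+O(4^{-N})\qquad\text{on }Q .
\]
Let $v$ be the Taylor polynomial of $y(t_0)$ at $x_0$ of degree less than $N$
in each variable. Then $|y(t_0)-v|\lesssim2^{-N}$ on $P_\rho$. By $(*)$,
replacing $y(t_0)$ by $v$ changes the sum by $O(2^{-N})$. On each time
interval the resulting approximation depends linearly on the $O(N^d)$
coefficients of $v$. All these approximations thus lie in one space of
dimension $O(N^{d+1})$.
\end{proof}

\end{document}
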